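# Streaming Algorithms on the Integer Lattice: How Many Queries Decide How Many Copies to Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming algorithms on the integer lattice use binary search to decide how many copies of an arriving element to keep. We ask how many oracle queries this decision needs when a monotone function with diminishing-return (DR) ratio $\gamma>0$ is maximized under a cardinality constraint $k$. The answer depends on how many copies may remain undecided. Suppose that the optimal value is known and at most $\delta k$ copies are undecided between arrivals, and let $N=\min\{k,1/\delta\}$. For any fixed approximation ratio in $(0,\frac{\gamma}{1+\gamma})$, the optimal worst-case number of queries per element is $\log_2\log_2N\pm O(1)$ for fixed $\gamma<1$, and $(1+o(1))\log_2\log_2 N$ for $\gamma=1$. The upper bound is deterministic, and the lower bound holds for randomized algorithms and separable functions. As an application, we obtain a one pass $(1-\epsilon)\frac{\gamma}{1+\gamma}$-approximation that knows neither $\gamma$ nor the optimal value. It holds $O(k/\epsilon)$ copies and makes $O(\epsilon^{-1}\log^2(1/\epsilon))$ queries per element in the worst case, independently of $k$, $\gamma$ and the multiplicities.

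**Keywords:** Streaming algorithm · Integer lattice · Non-submodular maximization · Update time · Query lower bound

## 1 Introduction

A function on the integer lattice is *DR-submodular* if the gain from one more copy of an element never increases as the solution grows. Such functions model problems in which an element can be chosen repeatedly, for example budget allocation [2,3]. Many objectives have this property only approximately. The *DR ratio* $\gamma$ of Kuhnle et al. [4] allows a gain to increase by a factor of at most $1/\gamma$.

Let $E=\{e_1,\dots,e_n\}$, $\mathbf B\in\mathbf Z_+^E$ and $[\mathbf B]=\{x\in\mathbf Z_+^E: x\le\mathbf B\}$. We consider the problem

$$\max f(x)\quad\text{s.t.}\quad \|x\|_1\le k,\quad x\in[\mathbf B],\tag{1}$$

where $f:[\mathbf B]\to\mathbf R_+$ is monotone, $f(\mathbf 0)=0$, and $f$ has DR ratio at least $\gamma>0$. The elements arrive one at a time, each with all of its copies. The *update time* of an algorithm is the largest number of oracle queries that it makes during one arrival.

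Liu, Chen, Wang and Wu [1] gave a one pass $(1-2^{-\gamma}-\epsilon)$-approximation for (1), with stated memory $O(k\epsilon^{-1}\log(k/\gamma))$ and update time $O(\epsilon^{-1}\log(k/\gamma)\log\|\mathbf B\|_\infty)$. The last factor comes from a binary search for the number of copies to keep. It is present even when the optimal value is known, in which case their algorithm fixes this number irrevocably on arrival. The search has no counterpart for set functions, where one query decides whether an element passes a threshold. It is therefore natural to ask how much of its cost is inherent.

**Our Contribution.** We show that the cost is governed by the *slack* $\delta$ of the algorithm, which is the fraction of the budget that may consist of undecided copies (Definition 2). Let $N=\min\{k,1/\delta\}$, with $N=k$ when $\delta=0$. All logarithms are to base 2.

- Given $\gamma$ and the optimal value, a deterministic algorithm with slack $\delta$ achieves ratio $(1-\epsilon)\frac\gamma{1+\gamma}$ with update time $\log\log(2N)+O(\log(1/\epsilon))$ (Theorem 1).
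- Every randomized algorithm with slack $\delta$ and a constant ratio needs update time $\log\log N-O(1)$ for fixed $\gamma<1$, and $\log\log N-\log\log\log N-O(1)$ for $\gamma=1$. This holds even if the optimal value is known (Theorem 2).
- When the slack is unrestricted and neither $\gamma$ nor the optimal value is known, ratio $(1-\epsilon)\frac\gamma{1+\gamma}$ is achieved with $O(k/\epsilon)$ stored copies and update time $O(\epsilon^{-1}\log^2(1/\epsilon))$ (Theorem 3).

Thus irrevocable decisions cost about $\log\log k$ queries per element, while leaving any fixed fraction of the budget undecided makes the cost constant. To our knowledge, no lower bound of this kind was known. We also know of no earlier constant-ratio streaming algorithm for (1) whose update time is independent of $k$ and $\mathbf B$, even for $\gamma=1$.

The ratio $\frac\gamma{1+\gamma}$ is at least $1-2^{-\gamma}$, but this gain comes only from rebalancing the usual threshold. Our subject is the update time. We count queries rather than arithmetic operations, and we do not claim that the dependence on $\epsilon$ is optimal.

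### 1.1 Additional Related Work

**Integer Lattice.** Soma and Yoshida [3] combined threshold greedy with binary search for DR-submodular maximization. Ene and Nguyen [5] reduced such problems to set functions by splitting each element $e$ into $O(\log B(e))$ weighted items. Zhang et al. [6] gave a streaming $(1/2-\epsilon)$-approximation for (1) with $\gamma=1$.

**Streaming Model.** For monotone submodular set functions, Badanidiyuru et al. [7] obtained ratio $1/2-\epsilon$ with update time $O(\epsilon^{-1}\log k)$. Kazemi et al. [8] reduced the memory to $O(k/\epsilon)$ by discarding low thresholds. Section 5 uses both ideas. Feldman et al. [9] showed that $1/2$ cannot be improved with small memory.

Constant update time is known for set functions. Kuhnle [10] achieves $1/4-\epsilon$ with one query per element. Hajiaghayi, Mittal and Monemizadeh [11] achieve $1/2-\epsilon$ with $O_\epsilon(1)$ queries per element, even under a knapsack constraint. Together with [5], the latter result gives update time $O_\epsilon(\log\|\mathbf B\|_\infty)$ for (1) with $\gamma=1$. This is the best earlier dependence on $k$ and $\mathbf B$ that we know.

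**Non-submodular Functions.** Wang et al. [12] obtained the streaming ratio $1-2^{-\gamma}-\epsilon$ for set functions. The search used in [1] is BinarySearchPivot of Kuhnle et al. [4]. We keep its basic test, which compares the average gain of a block of copies with a threshold, and change how the tests are scheduled. Our schedule draws on the doubling technique of unbounded search [13].

Section 2 introduces the model and the basic test. Section 3 gives the algorithm with known optimal value, and Section 4 proves the lower bound. Section 5 presents the one pass algorithm.

## 2 Preliminaries

**Notations.** We write $\chi_e$ for the unit vector of $e$, and $f_y(x)=f(y+x)-f(y)$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and $OPT$ is the optimal value of (1). Replacing $B(e)$ by $\min\{B(e),k\}$, we assume that $B(e)\le k$.

*Step $i$* is the processing of $e_i$. In this step, queries must be supported on $e_1,\dots,e_i$. Our algorithms query only feasible vectors made of copies that they hold or that have just arrived. Memory is measured by the number of copies held.

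**Definition 1 (DR Ratio [4]).** *The function $f$ has DR ratio at least $\gamma$ if $\gamma f_y(\chi_e)\le f_x(\chi_e)$ whenever $x\le y$ and $y+\chi_e\le\mathbf B$.*

**Definition 2 (Slack).** *An algorithm has slack $\delta\in[0,1]$ if, at the end of each step $i$, it fixes vectors $w_i\le z_i$ with $\|z_i-w_i\|_1\le\delta k$ such that its final output $x$ satisfies $w_i(e_j)\le x(e_j)\le z_i(e_j)$ for all $j\le i$.*

The copies in $w_i$ are committed, those outside $z_i$ are lost, and the rest are undecided. Algorithm 1 of [1] has slack 0.

We say that $w\in[\mathbf B]$ *covers $e$ at level $\tau$* if $w(e)=B(e)$, or if some $x\le w$ has $x(e)<B(e)$ and $f_x(\chi_e)<\tau$. This property is preserved when $w$ or $\tau$ increases.

**Lemma 1.** *Let $w,x\in[\mathbf B]$ and $\tau>0$.*

*(a) We have $f(w\vee x)\le f(w)+f(x)/\gamma$.*

*(b) If $w$ covers every element at level $\tau$, then $OPT\le f(w)+k\tau/\gamma$.*

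*Proof.* (a) Add the units of $(x-w)\vee\mathbf 0$ in a fixed order, once starting from $w$ and once from $w\wedge x$. The second path stays below the first. By Definition 1,
$$f(w\vee x)-f(w)\le\big(f(x)-f(w\wedge x)\big)/\gamma\le f(x)/\gamma.$$

(b) Let $x^*$ be optimal, and go from $w$ to $w\vee x^*$ by at most $k$ unit increments. If an increment uses $e$, then $w(e)<B(e)$, so $f_x(\chi_e)<\tau$ for some $x\le w$. Hence the increment gains less than $\tau/\gamma$. Monotonicity completes the proof. ∎

**Probe.** Fix $\epsilon\in(0,1/12]$, and put
$$k'=k-\lfloor3\epsilon k\rfloor,\qquad h=\lceil\log(1/\epsilon)\rceil.$$
A *sieve* with threshold $\tau>0$ maintains an *accepted* vector $y$ and a *kept* vector $z\ge y$, both initially zero. We call $c(e)=z(e)-y(e)$ the *reserve* of $e$. When $e$ arrives, the sieve sets $z(e)=B(e)$. It then works through the following operation, in which $l>0$ is real.

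**Algorithm 1. Probe$(e,l)$**

```
1: if c(e) < l then return failure
2: d ← min{⌈l⌉, k' − ‖y‖₁}
3: if f_y(d·χ_e) < d·τ then z(e) ← y(e) + d − 1; return failure
4: y ← y + d·χ_e
5: if ‖y‖₁ = k' then halt the sieve, else return success
```

Since $f(y)$ is stored, a probe costs at most one query. A success moves at least $l$ copies from the reserve to $y$, and a failure leaves $c(e)<l$. We use two derived operations.

- To *halve* $e$, call Probe$(e,c(e)/2)$ if $c(e)>0$. Either outcome leaves at most half of the reserve.
- To *settle* $e$, halve it $h$ times and then declare it settled. This multiplies its reserve by at most $\epsilon$. A settled element is never probed again.

A sieve that halts is called *full*. It sets $z(e)=y(e)$ for every unsettled element and keeps no copies of later elements.

**Lemma 2.** *A sieve always satisfies $f(y)\ge\tau\|y\|_1$. Unless it is full, $z$ covers at level $\tau$ every element that the sieve has received.*

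*Proof.* The first claim follows by adding the gains in line 4.

If line 3 has never lowered $z(e)$, then $z(e)=B(e)$. Otherwise, consider the last time it did, and let $y'$ be the accepted vector at that time. Since $f_{y'}(d\chi_e)<d\tau$, some $x=y'+j\chi_e$ with $0\le j<d$ has $f_x(\chi_e)<\tau$. We have $x(e)\le z(e)<B(e)$. In the other coordinates, $x=y'\le y\le z$. ∎

The sieve therefore need not find the exact number of useful copies. It may keep the whole reserve, provided that the total reserve is small.

## 3 Streaming Algorithm with Known *OPT*

Let $\delta'=\min\{\delta,\epsilon\}$, and let $K$ be the largest integer power of two not exceeding $\max\{1,\delta'k/4\}$. Then

$$k/K\le\min\{k,8/\delta'\}\le8N/\epsilon.\tag{2}$$

**Overview of Algorithm.** If a probe of length $K$ succeeds, we locate the useful number of copies by binary search on a logarithmic scale. Otherwise the element has reserve less than $K$, and it may wait.

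Waiting elements are processed with a *stride* $u$, which doubles after a success and halves after a failure. This takes constantly many probes per element on average. However, one element may need a long run of doublings, and the elements that arrive meanwhile cannot each hold $K$ copies. We therefore probe them at geometrically decreasing lengths. A failure makes the new element cheap to hold. A success supplies a large stride, with which a new group of waiting elements can be finished quickly.

These groups are called *batches* and are kept on a stack. Each batch has its own stride and an *age*, which is the number of elements it has received.

**Algorithm 2. DeferredPivot$(e)$**

```
 1: y(e) ← 0, z(e) ← B(e)
 2: if Probe(e, K) succeeds then
 3:     λ ← K, Λ ← k
 4:     while Λ > 2λ do
            l ← √(λΛ); if Probe(e, l) succeeds then λ ← l else Λ ← l
 5:     settle e; return
 6: if the stack is empty then l ← 1
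    else l ← K·2^(−t), where t is the age of the top batch
 7: if Probe(e, l) succeeds then push an empty batch with age 0 and stride u = l
 8: else if the stack is empty then settle e; return
 9: add e to the top batch and increase its age by 1
10: repeat 4 times, stopping if this batch becomes empty:
11:     choose any e' in the batch; if Probe(e', u) succeeds then u ← 2u
12:     else settle e', remove it from the batch, and set u ← u/2
13: if the batch is empty then pop it
    else repeat twice: halve an element of largest reserve in the batch
```

We call one execution of lines 11–12 a *round*. The elements of a batch are probed only in steps that increase its age. Each of them has reserve less than $K$, because line 2 failed for it. Lemmas 3 and 4 concern a sieve that is not full.

**Lemma 3.** *Suppose that a batch with initial stride $K2^{-D}$ is on the stack at the end of a step and has age $t$. Then $2t+2\le D$, and its total reserve is at most $4K/(t+1)$.*

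*Proof.* The ratio $u/K$ is always an integer power of two, and initially it is at most 1. The stride doubles only after a success, which requires $u\le c(e')<K$. Hence $u\le K$ at all times.

The batch has not become empty, so it has performed $4t$ rounds, of which at most $t-1$ failed. Therefore
$$K\ge u\ge K2^{-D}\,2^{4t-2(t-1)},$$
which gives $2t+2\le D$.

Let $W_s$ be the total reserve at the end of the step in which the age became $s$, and put $W_0=0$. The $s$-th element enters with reserve less than $K2^{1-s}$. This follows from line 2 for $s=1$, and from the failure in line 7 for $s\ge2$.

The batch then has at most $s$ elements. Thus each halving in line 13 multiplies its total reserve by at most $1-\frac1{2s}$. Since $(2s-1)^2(s+1)=4s^3-3s+1\le4s^3$, we get
$$W_s\le\Big(1-\frac1{2s}\Big)^2\big(W_{s-1}+K2^{1-s}\big)\le\frac s{s+1}\big(W_{s-1}+K2^{1-s}\big).$$
Multiplying by $s+1$ and summing yields $(t+1)W_t\le K\sum_{s\ge1}s2^{1-s}=4K$. ∎

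**Lemma 4.** *At the end of every step, the stack contains at most $\log K$ elements, and their total reserve is at most $\delta'k$.*

*Proof.* If $K=1$, a failure in line 2 leaves reserve zero, so no batch is ever pushed. Suppose that $K\ge2$, so that $4K\le\delta'k$.

Let $t_1,t_2,\dots$ be the ages of the batches from top to bottom. When batch $j$ was pushed, batch $j+1$ already had its present age. Thus batch $j$ has $D=t_{j+1}$, and Lemma 3 gives $t_{j+1}\ge2t_j+2$. As $t_1\ge1$, it follows that $t_j+1\ge2^j$. The total reserve is therefore at most $\sum_{j\ge1}4K2^{-j}\le4K$.

The bottom batch has $D=\log K$, so its age is less than $\frac12\log K$. Hence the ages sum to at most $\log K$. ∎

**Lemma 5.** *The total reserve of the settled elements is always at most $2\epsilon\|y\|_1$.*

*Proof.* Line 4 maintains $y(e)\ge\lambda$ and $c(e)\le\Lambda$. An element settled in line 5 thus has reserve at most $2\epsilon\lambda$, which we charge to its own accepted copies. An element settled in line 8 has reserve zero.

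Now fix a batch. Let $A$ count the copies accepted by the probe that created it and by its successful rounds. The initial stride and all later increases of the stride sum to at most $A$. Since the stride stays positive, its decreases also sum to at most $A$. A failed round lowers the stride by $u/2$ and settles a reserve of at most $\epsilon u$. The batch therefore settles a total reserve of at most $2\epsilon A$.

No accepted copy is charged twice, so the lemma follows. ∎

**Lemma 6.** *For every $\tau>0$, a sieve running Algorithm 2 satisfies $\|z-y\|_1\le3\epsilon k$ and $\|z\|_1\le k$ at the end of every step. With its final $z$ as output, it has slack $\delta$. Its update time is at most $\log\log(2N)+O(\log(1/\epsilon))$.*

*Proof.* Lemmas 4 and 5 give $\|z-y\|_1\le\delta'k+2\epsilon k\le3\epsilon k$. This also holds for a full sieve, whose unsettled reserves are zero. By integrality, $\|z\|_1\le k'+\lfloor3\epsilon k\rfloor=k$.

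In Definition 2, let $z_i$ be the current $z$. Let $w_i$ equal $z$ on settled elements and $y$ on the others. After an element arrives, its coordinate in $y$ never decreases and its coordinate in $z$ never increases. Lemma 4 then gives slack $\delta$.

Each iteration of line 4 halves $\log(\Lambda/\lambda)$. By (2), a step ending in line 5 makes at most $2+\log\log(8N/\epsilon)+h$ queries. Any other step makes at most $2+4(1+h)+2$ queries. ∎

**Theorem 1.** *Let $f$ be monotone with DR ratio at least $\gamma>0$. Let $\epsilon\in(0,1/12]$, $\delta\in[0,1]$ and $0<(1-\epsilon)OPT\le v\le OPT$. Run Algorithm 2 on each arriving element with $\tau=\frac{\gamma v}{(1+\gamma)k}$, and output the final $z$. Then:*

- *$f(z)\ge(1-4\epsilon)\frac\gamma{1+\gamma}OPT$.*
- *The algorithm has slack $\delta$, holds at most $k$ copies between steps, and has update time $\log\log(2N)+O(\log(1/\epsilon))$.*

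*Proof.* The second claim is Lemma 6. If the sieve is full, Lemma 2 gives
$$f(z)\ge k'\tau\ge(1-3\epsilon)(1-\epsilon)\frac\gamma{1+\gamma}OPT.$$
Otherwise, Lemmas 1(b) and 2 give
$$f(z)\ge OPT-\frac{v}{1+\gamma}\ge\frac\gamma{1+\gamma}OPT.\qquad∎$$

**Remark 1.** If only the average number of queries is counted, slack is unnecessary. Use a single stride, initially $k$, and perform rounds on each arriving element until it is settled. The stride never exceeds $2k$, so the first $i$ steps contain at most $2i+1$ rounds. The proof of Lemma 5 bounds the settled reserve by $2\epsilon(k+\|y\|_1)\le4\epsilon k$. Taking $k'=k-\lfloor4\epsilon k\rfloor$ gives slack 0 and ratio $(1-5\epsilon)\frac{\gamma}{1+\gamma}$, with $O(i\log(1/\epsilon))$ queries in the first $i$ steps. The lower bound below is therefore specific to worst-case update time.

## 4 Lower Bound with Known *OPT*

A function is *separable* if it is a sum of functions of single coordinates. In this section the algorithm may be randomized, may use unlimited memory, and may query infeasible vectors. It knows $n$, $\mathbf B$ and $OPT$. It may also make unlimited queries after the stream ends.

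**Overview of Construction.** Each element has a hidden scale, up to which its copies have gain 1. All scales contribute equally to the optimum, as in the equal-revenue distributions of auction theory. The difficulty is that a real-valued answer could reveal the scale at once. We prevent this by making all functions merge into one common curve just above their own scale.

Fix $\eta\in(0,1/8]$ and integers $m\ge2$ and $R$ such that

$$R\ge\frac2\eta,\qquad\frac1R\le\eta\Big(1-\gamma+\frac1m\Big),\qquad R^m\le N.\tag{3}$$

For $0\le j\le m$, put
$$a_j=\lfloor k/R^m\rfloor R^j,\qquad\theta_j=\eta(2-j/m)\in[\eta,2\eta].$$
For each *type* $s\in\{0,\dots,m-1\}$, define $g_s$ on $[0,a_m]$ as follows. Set $g_s(x)=x$ for $x\le a_s$ and $g_s(a_j)=\theta_ja_j$ for $j>s$, and interpolate linearly. Given types $s_1,\dots,s_n$, the instance is
$$B(e_i)=a_m,\qquad f(x)=\sum_{i=1}^ng_{s_i}(x(e_i)).$$

**Lemma 7.** *The function $f$ is monotone and has DR ratio at least $\gamma$. Moreover,*
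$$g_s(x)\le x\quad\text{and}\quad g_s(x)\le\min\{x,a_s\}+2\eta x.$$

*Proof.* The slope of $g_s$ is 1 up to $a_s$. Since $\theta_{s+1}R>1$, its slope on $[a_s,a_{s+1}]$ is
$$\sigma=\frac{\theta_{s+1}R-1}{R-1}\in\Big[\theta_{s+1}-\frac1R,\ \theta_{s+1}\Big].$$
For $s<j<m$, its slope on $[a_j,a_{j+1}]$ is $\theta_{j+1}-\frac\eta{m(R-1)}$. All slopes after $a_s$ lie in $(0,2\eta]$. This proves monotonicity and both inequalities.

The slopes after $a_{s+1}$, if there are any, are decreasing and at most $\theta_{s+2}$. By (3),
$$\sigma\ge\theta_{s+1}-\frac\eta m-\eta(1-\gamma)=\theta_{s+2}-\eta(1-\gamma)\ge\gamma\theta_{s+2}.$$
So every slope is at least $\gamma$ times every later slope. As $f$ is separable and the breakpoints are integers, its DR ratio is at least $\gamma$. ∎

Choose the types independently, with
$$\Pr[s_i=s]=p_s=R^{-s}/Z,\qquad Z=\sum_{s=0}^{m-1}R^{-s}\le\frac43.$$
The product $p_sa_s$ has the same value $\mu=a_0/Z$ for every $s$. We have $\frac{3k}{8R^m}\le\mu\le\frac km$. Put $n=\lceil2k/(m\mu)\rceil$. Then

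$$n\mu\le\frac{3k}m,\qquad n\delta\le\frac{8R^m\delta}m\le\frac8m.\tag{4}$$

**Lemma 8.** *With probability at least $1/2$, we have $OPT=k$.*

*Proof.* The sum $X=\sum_ia_{s_i}$ has mean $nm\mu\ge2k$. Its variance is at most
$$n\sum_sp_sa_s^2=n\mu\sum_{s<m}a_s\le\frac{3k}m\cdot\frac k{R-1}\le\frac{k^2}m.$$
By Chebyshev's inequality, $\Pr[X<k]\le1/m\le1/2$. If $X\ge k$, we can choose $k$ copies of gain 1, and Lemma 7 shows that this is optimal. ∎

**Lemma 9.** *Suppose that an algorithm makes at most $q$ queries in step $i$ and then fixes a number $b_i\in[0,k]$. Then*
$$\mathbf E\big[\min\{b_i,a_{s_i}\}\big]\le2^{q+1}\mu+\eta\,\mathbf E[b_i].$$

*Proof.* Condition on $s_1,\dots,s_{i-1}$ and on the algorithm's random bits. This does not change the distribution of $s_i$. Each query of step $i$ now amounts to evaluating $g_{s_i}$ at one point $x$.

If $x\le a_0$, all types give the same answer. If $a_j<x\le a_{j+1}$, all types $s>j$ answer $x$, and all types $s<j$ give one common answer. A query thus splits the remaining types into at most two parts and a singleton. By induction, $q$ queries divide the types into at most $2^{q+1}-1$ classes, and $b_i$ is constant on each class.

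Consider a class $I$ with smallest type $r$, on which $b_i=b$. Since $R-1\ge1/\eta$,
$$\sum_{s\in I}p_s\min\{b,a_s\}\le p_ra_r+b\sum_{s>r}p_s\le\mu+\frac{bp_r}{R-1}\le\mu+\eta b\sum_{s\in I}p_s.$$
Sum over the classes and remove the conditioning. ∎

**Theorem 2.** *Fix $\gamma,\rho\in(0,1]$. Suppose that a randomized algorithm has slack $\delta$, update time $q$ and expected ratio at least $\rho$ on all instances with budget $k$, $OPT=k$, and a monotone separable objective of DR ratio at least $\gamma$. For all sufficiently large $N$, we have:*

- *$q\ge\log\log N-O_{\rho,\gamma}(1)$ if $\gamma<1$;*
- *$q\ge\log\log N-\log\log\log N-O_\rho(1)$ if $\gamma=1$.*

*Proof.* Take $\eta=\rho/8$ and any $m\ge2$ and $R$ satisfying (3). Run the algorithm on the random instance, and let $b_i=w_i(e_i)$ be the number of copies of $e_i$ committed in step $i$.

On an instance with $OPT\ne k$, the algorithm might exceed its query bound or make $\sum_ib_i$ exceed $k$. In that case we stop it, and set the current and all later $b_i$ to zero. Thus $\sum_ib_i\le k$ on every instance. Let $Y=\sum_i\min\{b_i,a_{s_i}\}\ge0$. Lemma 9 and (4) give
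$$\mathbf E[Y]\le2^{q+1}n\mu+\eta k\le\Big(\frac{6\cdot2^q}m+\eta\Big)k.$$

When $OPT=k$, the output $x$ is feasible and satisfies $x(e_i)\le b_i+\delta k$. By Lemma 7 and (4),
$$f(x)\le Y+n\delta k+2\eta k\le Y+\Big(\frac8m+2\eta\Big)k.$$
Lemma 8 gives $\mathbf E[Y\mid OPT=k]\le2\,\mathbf E[Y]$. Consequently,
$$\rho\le4\eta+\frac{12\cdot2^q+8}m\le\frac\rho2+\frac{20\cdot2^q}m,$$
and so $q\ge\log m-\log(40/\rho)$.

It remains to choose the parameters. For $\gamma<1$, take $R=\lceil2/(\eta(1-\gamma))\rceil$. For $\gamma=1$, take $R=\lceil2\eta^{-1}\log N\rceil$. In both cases take $m=\lfloor\log N/\log R\rfloor$. For large $N$, we have $m\ge2$ and (3) holds. Substituting $m$ gives the two bounds. ∎

Applying Theorem 1 with a small constant $\epsilon$ answers our question.

**Corollary 1.** *Fix $\gamma\in(0,1]$ and $0<\rho<\frac\gamma{1+\gamma}$, and suppose that $OPT$ is known. As $N\to\infty$, the least update time of a $\rho$-approximation for (1) with slack $\delta$ is $\log\log N\pm O(1)$ if $\gamma<1$, and $(1+o(1))\log\log N$ if $\gamma=1$.*

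## 5 The One Pass Streaming Algorithm

We now drop the knowledge of $OPT$ and $\gamma$, together with the restriction on the slack of the whole algorithm. We run several sieves, each with $\delta=\epsilon$. By Lemma 6, each has update time $O(\log(1/\epsilon))$.

The algorithm stores the best feasible vector $\hat x$ found so far and its value $L$. To *record* a vector means to query its value and update $\hat x$ and $L$ if it is better. Only thresholds between about $L/k$ and $L/(\epsilon k)$ are maintained. A sieve may therefore miss a prefix of the stream. We will show that lower sieves cover this prefix at small cost.

**Algorithm 3. Streaming Algorithm**

```
1: x̂ ← 0, L ← 0
2: for i = 1, ..., n do
3:     record B(e_i)·χ_{e_i}; L_i ← L
4:     T_i ← {τ = (1+ε)^j : j ∈ Z, L_i < k'τ ≤ L_i/ε}
5:     delete the sieves whose thresholds are not in T_i
6:     start an empty sieve for each new threshold in T_i
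7:     for each τ ∈ T_i do
           run DeferredPivot(e_i) in sieve τ and record its kept vector
8:     delete the sieves with k'τ ≤ L
9: return x̂
```

Since $L$ never decreases, each threshold belongs to $T_i$ for an interval of steps. Its sieve receives every element in that interval. By Lemma 2, a sieve that becomes full is deleted in line 8.

**Lemma 10.** *Let $\tau>0$, and call step $i$ early if $L_i<\epsilon k'\tau$. There is a finite family of vectors, with values summing to at most $8\epsilon k'\tau$, such that the element of every early step is covered at level $\tau$ by a member of the family.*

*Proof.* If $L_i=0$, include $B(e_i)\chi_{e_i}$. This vector covers $e_i$ and has value zero.

For each integer $j$, the early steps with $2^j\le L_i<2^{j+1}$ form an interval. Suppose that it is nonempty, and write it as $[i_1,i_2]$. Include $B(e_{i_2})\chi_{e_{i_2}}$, which covers $e_{i_2}$ and has value at most $L_{i_2}<2^{j+1}$.

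If $i_1<i_2$, choose a power $\sigma$ of $1+\epsilon$ with $2^{j+1}\le k'\sigma<(1+\epsilon)2^{j+1}$. Every $i\in[i_1,i_2]$ satisfies
$$L_i<k'\sigma<2(1+\epsilon)L_i\le L_i/\epsilon<k'\tau.$$
Hence $\sigma<\tau$, and $\sigma\in T_i$ throughout the interval. Include the kept vector of sieve $\sigma$ at the end of step $i_2-1$. Its value is at most $L_{i_2}<2^{j+1}\le k'\sigma$, so the sieve was not full at that time. By Lemma 2, this vector covers $e_{i_1},\dots,e_{i_2-1}$.

Each $j$ that occurs contributes value at most $2^{j+2}$ and satisfies $2^j<\epsilon k'\tau$. Summing the geometric series proves the lemma. ∎

**Theorem 3.** *Let $f$ be monotone with DR ratio at least $\gamma>0$, and let $\epsilon\in(0,1/12]$. Algorithm 3 is deterministic and uses neither $\gamma$ nor $OPT$. It has the following properties.*

- *After every step, $\hat x$ is feasible and $f(\hat x)\ge\frac\gamma{1+\gamma+14\epsilon}OPT$, where $OPT$ refers to the elements seen so far.*
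- *It makes one pass, holds $O(k/\epsilon)$ copies, and has update time $O(\epsilon^{-1}\log^2(1/\epsilon))$.*

*Proof.* Feasibility follows from Lemma 6 and $B(e)\le k$. The algorithm does not use $n$, so it suffices to consider the end of the stream. If $L=0$, then $f(B(e)\chi_e)=0$ for every $e$, and Lemma 1(a) gives $OPT=0$.

Otherwise, let $\tau$ be the smallest power of $1+\epsilon$ with $k'\tau>L$. Then $k'\tau\le(1+\epsilon)L$. Sieve $\tau$ receives the element of every step that is not early. It never becomes full, since otherwise a value of at least $k'\tau$ would be recorded. Let $z$ be its final kept vector, or $\mathbf 0$ if it was never started. Then $f(z)\le L$.

Let $w$ be the coordinatewise maximum of $z$ and the vectors of Lemma 10. It covers every element at level $\tau$. Repeated use of Lemma 1(a) gives $f(w)\le L+8\epsilon k'\tau/\gamma$. Also, $k\le k'/(1-3\epsilon)\le(1+4\epsilon)k'$. Lemma 1(b) now yields
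$$OPT\le L+\frac{(1+12\epsilon)k'\tau}\gamma\le L\Big(1+\frac{(1+12\epsilon)(1+\epsilon)}\gamma\Big)\le L\,\frac{1+\gamma+14\epsilon}\gamma.$$

**Memory and Query Complexity.** There are $O(\epsilon^{-1}\log(1/\epsilon))$ sieves at any time. Each makes $O(\log(1/\epsilon))$ queries per step, including the query that records its vector. This gives the update time.

After line 8, every sieve has $k'\tau>L$, and Lemma 2 gives $\|y\|_1\le L/\tau$. The accepted vectors therefore have total size at most
$$k'\sum_{j\ge0}(1+\epsilon)^{-j}=O(k/\epsilon).$$
By Lemmas 4 and 6, each sieve has reserve at most $3\epsilon k$ and at most $\log K\le\epsilon k$ elements on its stack. These contribute $O(k\log(1/\epsilon))$ in total. The vector $\hat x$ and the copies of the arriving element add at most $2k$. ∎
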